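# The Price of Unequal Noise Levels in Calibrated Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated multivariate regression (CMR) is designed to regularize each task according to its own noise level, but its known error bounds depend on the largest level. We study its prediction error when each task is measured in units of its own noise. Let $\rho$ be the ratio of the largest noise level to the smallest. For $m$ tasks, $d$ orthonormal features and a coefficient matrix of rank $r$, we show that the worst-case risk of nuclear norm CMR has the exact order

$$(m+d)\,\min\Big\{r\Big(1+\frac{\log\rho}{\log(2+m/d)}\Big),\,m,\,d\Big\}.$$

No penalty on the singular values improves this rate, even if it is nonconvex or tuned with knowledge of the noise levels. Ordinary multivariate regression pays a factor $\rho^2$ in place of the logarithm. Under joint sparsity and a sparse Riesz condition, the error bound for CMR does not depend on $\rho$ at all.

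## 1. Introduction

We consider $m$ regression tasks with a common fixed design $X\in\mathbb R^{n\times d}$,

$$Y=XB^0+WD,\qquad D=\mathrm{diag}(\sigma_1,\dots,\sigma_m).\tag{1}$$

The entries of $W\in\mathbb R^{n\times m}$ are independent $N(0,1)$ variables. The levels $\sigma_k>0$ are unknown and satisfy $\sigma_{\max}/\sigma_{\min}\le\rho$.

Two structures for $B^0$ are common. If its rank is at most $r$, one penalizes the nuclear norm (Yuan et al., 2007; Negahban and Wainwright, 2011). If it has at most $s$ nonzero rows, one penalizes the $L_{1,2}$ norm (Lounici et al., 2011). Ordinary multivariate regression (OMR) adds such a penalty $\mathcal R$ to the squared Frobenius loss. Liu, Wang and Zhao (2015) introduced CMR,

$$\widehat B\in\operatorname*{argmin}_B\ \|Y-XB\|_{2,1}+\lambda\mathcal R(B),\tag{2}$$

so that quiet tasks would not be shrunk as heavily as noisy ones.

Whether this succeeds is measured by the *adjusted loss*

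$$\mathcal L(B)=\sum_{k=1}^m\frac{\|X(B-B^0)_{*k}\|_2^2}{\sigma_k^2}.\tag{3}$$

The simulations of Liu et al. (2015) report an adjusted prediction error, whose expectation on new responses at the same design is $1+\mathcal L/(nm)$. When $D$ is known, rescaling the tasks shows that the benchmarks for $\mathcal L$ are $r(m+d)$ and $s(m+\log(ed/s))$.

The available theory leaves two gaps. (i) The bounds of Liu et al. (2015) scale with $\sigma_{\max}^2$, so they control (3) only within a factor $\rho^2$ of the benchmarks. The later bounds of Molstad (2022) for the multivariate square-root Lasso likewise scale with the largest eigenvalue of the noise covariance. (ii) OMR satisfies bounds of the same order, so they do not explain the observed advantage of CMR.

We close both gaps. For orthonormal designs, the worst-case factor caused by unequal noise levels is as follows, until the loss reaches the least squares level $md$.

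| | Low rank | Joint sparsity |
|---|---|---|
| OMR, best tuning | $\rho^2$ | $\rho^2$ (when $m\ge\log d$) |
| CMR, earlier upper bound | $\rho^2$ | $\rho^2$ |
| CMR, this paper | $1+\log\rho/\log(2+m/d)$ | $1$ |

In §2 we define the estimators. In §3 we state the results, and in §4 we discuss related work and limitations. The proofs are in the appendices.

**Notation:** We write $A_{j*}$ and $A_{*k}$ for rows and columns, and $\|A\|_{\rm F}$, $\|A\|_2$, $\|A\|_*$ for the Frobenius, spectral and nuclear norms. We set $\|A\|_{2,1}=\sum_k\|A_{*k}\|_2$ and $\|A\|_{1,2}=\sum_j\|A_{j*}\|_2$. Unmarked vector norms are Euclidean. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2. Method

For a fit $\widehat B$ whose residual columns are nonzero, let

$$\tau_k=\|Y_{*k}-X\widehat B_{*k}\|,\qquad T=\mathrm{diag}(\tau_1,\dots,\tau_m),\qquad R=(Y-X\widehat B)T^{-1}.$$

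The estimated noise levels are $\widehat\sigma_k=\tau_k/\sqrt n$. The optimality condition for (2) is

$$X^TR=\lambda G,\qquad G\in\partial\mathcal R(\widehat B).\tag{4}$$

We work directly with (4), because the objective value is dominated by the noisiest tasks.

The following informal picture explains the logarithm. The noisiest tasks determine a first estimate of the column space of $B^0$. This estimate is too rough for much quieter tasks, which add $r$ directions to correct it. Still quieter tasks add $r$ more. Each scale of noise can thus raise the rank by $r$, and each added direction costs about $m+d$.

Our lower bound covers every way of penalizing singular values.

**Definition 1** *A function $\mathcal R:\mathbb R^{d\times m}\to(-\infty,\infty]$ is spectral if $\mathcal R(OBO')=\mathcal R(B)$ for all orthogonal $O,O'$. A spectral fit is a local minimizer, with finite value, of $\|Y-XB\|_{2,1}+\mathcal R(B)$ for some spectral $\mathcal R$. A spectral estimator is a measurable function of $(Y,D)$ whose value is always a spectral fit.*

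This class includes Schatten penalties, folded concave penalties and rank constraints. The penalty may be selected using both the data and the true noise levels.

## 3. Statistical Properties

### 3.1 Main Result

For $1\le r\le\min\{m,d\}$ and $\rho\ge1$, let $\mathcal P$ be the set of pairs $(B^0,D)$ with $\mathrm{rank}(B^0)\le r$ and $\sigma_{\max}/\sigma_{\min}\le\rho$. Define

$$r_\rho=\min\Big\{r\Big(1+\frac{\log\rho}{\log(2+m/d)}\Big),\,m,\,d\Big\}.$$

**Assumption 1** *$X^TX=nI_d$ and $n\ge256(\sqrt m+\sqrt d)^2$.*

**Theorem 2** *Under Assumption 1, let $\widehat B$ solve (2) with the nuclear norm and $\lambda=8(\sqrt m+\sqrt d)$. Then*

$$c(m+d)r_\rho\ \le\ \inf_{\widetilde B}\sup_{\mathcal P}\mathbb E\,\mathcal L(\widetilde B)\ \le\ \sup_{\mathcal P}\mathbb E\,\mathcal L(\widehat B)\ \le\ C(m+d)r_\rho,$$

*where the infimum is over spectral estimators.*

Appendix D derives this from Theorems 3–5 below. The nuclear norm, with a tuning parameter free of $r$ and $D$, is therefore the best spectral penalty up to a constant. Its cost over the benchmark is of order $1+\log\rho$ when $m\le Cd$, until $r_\rho$ saturates. When tasks greatly outnumber features, any $\rho$ polynomial in $m/d$ costs only a constant.

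### 3.2 Calibrated Low Rank Multivariate Regression

The logarithmic upper bound holds for every design of full column rank. Let $\psi_+$ and $\psi_-$ be the largest and smallest singular values of $X$, and let $\chi=\psi_+/\psi_-$. The restricted eigenvalue condition of Liu et al. (2015) also requires $\psi_->0$ in the low rank case. Indeed, their cone contains $xv^T$ for every $x$ when $v$ lies in the row space of $B^0$.

**Theorem 3** *Suppose that*

$$8\psi_+(\sqrt m+\sqrt d)/\sqrt n\ \le\ \lambda\ \le\ \psi_-/2.\tag{5}$$

*With probability at least $1-Ce^{-c(m+d)}$ over $W$, the following holds simultaneously for all $r$, $\rho$ and $(B^0,D)\in\mathcal P$. Every solution of (2) with the nuclear norm satisfies $\sigma_k/2\le\widehat\sigma_k\le3\sigma_k$ for all $k$, and*

$$\mathrm{rank}(\widehat B)\le C\chi\, r\log(e\chi\rho),\qquad \mathcal L(\widehat B)\le\frac{16n\lambda^2}{\psi_-^2}\big(\mathrm{rank}(\widehat B)+r\big).$$

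Appendix A contains the proof. For bounded $\chi$ and the smallest $\lambda$ in (5), the loss is $O(r(m+d)\log(e\rho))$. The required sample size is of order $m+d$, whereas the earlier analysis needs order $r(m+d)$.

For orthonormal designs the rank bound improves, as we prove in Appendix B.

**Theorem 4** *In the setting of Theorem 2, for each $(B^0,D)\in\mathcal P$ we have $\mathrm{rank}(\widehat B)\le Cr_\rho$ with probability at least $1-Ce^{-c\sqrt{md}}$.*

The lower bound comes from one explicit model. Let $\gamma=C_0\sqrt{1+m/d}$, where $C_0$ is a sufficiently large universal constant. Let $U_0$ consist of the first $r$ columns of $I_d$. Divide the first $rL$ tasks into $L$ consecutive blocks of size $r$. Give block $\ell$

$$\text{noise level }\gamma^{-2\ell}\quad\text{and coefficient matrix }\ \gamma^{-\ell}\sqrt{(m+d)/n}\;U_0.\tag{6}$$

The other tasks have zero coefficients and noise level $\sigma_0=\gamma^{-2L-2}$. Thus $B^0$ has rank $r$ and $\sigma_{\max}/\sigma_{\min}=\gamma^{2L}$.

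**Theorem 5** *Suppose that Assumption 1 holds and $1\le L\le\min\{m,d\}/(16r)$. In model (6), with probability at least $1-Ce^{-cd}$, every spectral fit satisfies*

$$\mathcal L(\widehat B)\ge c(m+d)\,rL.$$

Appendix C contains the proof. It also applies to the oracle estimator of Liu et al. (2015), which weights the squared residuals by $1/\sigma_k$. The logarithm is therefore not a cost of estimating the noise levels. It can be removed by rescaling the coefficients inside the penalty.

**Corollary 6** *Take the smallest $\lambda$ in (5), and let $\widehat D=\mathrm{diag}(\widehat\sigma_k)$ come from a first run of nuclear norm CMR. Let $B'$ be the result of a second run on $Y\widehat D^{-1}$. On the event of Theorem 3, for every $\rho$,*

$$\mathcal L(B'\widehat D)\le C\chi^3\log(e\chi)\,r(m+d).$$

Indeed, $Y\widehat D^{-1}$ has the form (1) with the same $W$ and with noise levels in $[1/3,2]$. Theorem 3 applies because it is uniform in $(B^0,D)$, and the loss (3) is unchanged by this rescaling.

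### 3.3 Calibrated Sparse Multivariate Regression

Now let $B^0$ have at most $s\ge1$ nonzero rows. The dimension $d\ge2$ may exceed $n$. We use a sparse Riesz condition (Zhang and Huang, 2008).

**Assumption 2** *There are numbers $0<\phi_-\le\phi_+$ and an integer $q\ge3s\phi$, where $\phi=\phi_+/\phi_-$, such that*

$$\phi_-\|v\|^2\le\|Xv\|^2/n\le\phi_+\|v\|^2$$

*for every $v$ with at most $q$ nonzero entries.*

**Theorem 7** *Let $\nu=\sqrt m+\sqrt{\log d}$. Suppose that Assumption 2 holds, $n\ge48q\nu^2$, and $\lambda=6\sqrt{\phi_+}\,\nu$. With probability at least $1-2e^{-m/2}/d-2me^{-cn}$, for all noise levels, every solution of (2) with the $L_{1,2}$ norm has at most $2s\phi$ nonzero rows and satisfies*

$$n\phi_-\|(\widehat B-B^0)D^{-1}\|_{\rm F}^2\ \le\ \mathcal L(\widehat B)\ \le\ C\phi\,s(m+\log d).$$

Appendix E contains the proof. For bounded $\phi$, this matches the minimax lower bound for known noise levels (Lounici et al., 2011, Theorem 6.1), apart from the usual difference between $\log d$ and $\log(ed/s)$.

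### 3.4 Ordinary Multivariate Regression

**Proposition 8** *Let $X^TX=nI_d$, $n>d$, $m\ge2$ and $\rho\ge1$. For each penalty below there is a model with noise ratio $\rho$ in which, with probability at least $1-Ce^{-cm}$, OMR satisfies the stated bound for all tuning parameters simultaneously:*

$$\begin{aligned}\text{Nuclear norm, rank }r\le\min\{m/2,d\}:&\quad \mathcal L\ge c\min\{\rho^2r(m+d),\,md\},\\ L_{1,2}\text{ norm, }s\le d\text{ nonzero rows}:&\quad \mathcal L\ge c\min\{\rho^2sm,\,md\}.\end{aligned}$$

*The same holds when the loss is the unsquared Frobenius norm.*

Appendix F contains the proof. Together with Theorems 2 and 7, the proposition shows that calibration improves the rate under both structures.

## 4. Discussion and Conclusion

The unsquared Frobenius loss (Klopp, 2011; Bunea et al., 2014; Massias et al., 2020) makes tuning independent of the overall noise scale. By Proposition 8, it does not reduce the dependence on $\rho$. Rescaling by the noise level, as in Corollary 6, is a familiar idea: see Städler et al. (2010) for regression and Leeb and Romanov (2021) for spectral shrinkage. Our results determine how much of its benefit the single convex program (2) provides.

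Two proof ideas have close precedents. Solutions of Sylvester equations with low rank right-hand sides have logarithmic numerical rank when the coefficient spectra lie in disjoint intervals (Beckermann and Townsend, 2017). Our equation (8) is related, but it contains full rank noise, and we bound the exact rank of an unknown coefficient matrix. The continuation in $\lambda$ in Appendix E follows the strategy of Zhang and Huang (2008).

Some questions remain open. We do not know whether the gain $\log(2+m/d)$ persists for nonorthogonal designs. Assumption 2 bounds sparse eigenvalues from above, which a restricted eigenvalue condition does not, and we have not determined the sparse rate under the latter alone. Finally, our constants are not optimized, so the results describe growth in $\rho$ and do not predict performance at moderate values.

## Appendix A. Proof of Theorem 3

We use two standard facts throughout the appendices.

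* **(G1)** For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$. Each side fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
* **(G2)** For independent standard Gaussians $g_k$ and weights $w_k\in[0,1]$, we have $|\sum_{k\le a}w_k(g_k^2-1)|\le2\sqrt{ay}+2y$ with probability at least $1-2e^{-y}$ (Laurent and Massart, 2000).

Let the columns of $Q\in\mathbb R^{n\times d}$ be an orthonormal basis of the range of $X$. Put $\bar X=Q^TX$, $\bar W=Q^TW$, $\bar R=Q^TR$ and $\xi_k=\|(I-QQ^T)W_{*k}\|$. The matrix $\bar W$ is standard Gaussian and independent of the $\xi_k$. Condition (5) implies $n\ge256(\sqrt m+\sqrt d)^2$, so the event

$$\mathcal E=\big\{\|\bar W\|_2\le2(\sqrt m+\sqrt d),\ \ \sqrt n/2\le\xi_k\le2\sqrt n\text{ for all }k\big\}$$

has probability at least $1-Ce^{-c(m+d)}$.

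**Residuals.** Almost surely $\tau_k\ge\sigma_k\xi_k>0$, so (4) holds with $\|G\|_2\le1$. Set $\mu=\lambda/\psi_+$. Since $\bar X^T\bar R=\lambda G$ and $R$ has unit columns,

$$\|\bar R\|_2\le\chi\mu\le\tfrac12,\qquad \|\bar R_{*k}\|^2+\sigma_k^2\xi_k^2/\tau_k^2=1.\tag{7}$$

Hence $\tau_k\le2\sigma_k\xi_k/\sqrt3$. On $\mathcal E$ this gives $\sigma_k/2\le\widehat\sigma_k\le3\sigma_k$.

The matrix $\bar X(\widehat B-B^0)D^{-1}=\bar W-\bar RTD^{-1}$ therefore has spectral norm at most $4\sqrt n\lambda/\psi_-$. Its rank is at most $\mathrm{rank}(\widehat B)+r$, which proves the bound on $\mathcal L$.

**A Sylvester equation.** Let $\widehat B=U\Sigma V^T$ be a compact singular value decomposition. Define

$$K=\lambda^{-1}\bar XU\Sigma U^T\bar X^T,\qquad M=\bar XB^0.$$

The matrix $K$ is positive semidefinite and has the same rank as $\widehat B$. Every subgradient of the nuclear norm at $\widehat B$ satisfies $U^TG=V^T$, so $K\bar R=\bar X\widehat B$. Thus

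$$K\bar R+\bar RT=M+\bar WD.\tag{8}$$

If $a=\bar XUb$, then $\bar R^Ta=\lambda Vb$. It follows that

$$\mu\|a\|\le\|\bar R^Ta\|\le\chi\mu\|a\|\qquad\text{for all }a\in\mathrm{range}(K).\tag{9}$$

**Counting eigenvalues.** Suppose that an interval $I\subset(0,\infty)$ contains more than $r$ eigenvalues of $K$, counted with multiplicity. The span of their eigenvectors contains a unit vector $a$ with $M^Ta=0$. Put $x=\bar R^Ta$ and $z=T^{-1}D\bar W^Ta$. By (5), (8) and (9), on $\mathcal E$,

$$\bar R^TKa+Tx=Tz,\qquad \|z\|\le\mu/2,\qquad \mu\le\|x\|\le\chi\mu.$$

This is impossible for three types of interval.

1. If $I=[t,\,t+t/(3\chi)]$, then $x=(t+T)^{-1}\{Tz-\bar R^T(K-t)a\}$. So $\|x\|\le\mu/2+\mu/3<\mu$.
2. If $I=(0,\,\tau_{\min}/(3\chi)]$, then $x=z-T^{-1}\bar R^TKa$, and the same bound holds.
3. If $I=[2\chi\tau_{\max},\infty)$, then $\|\bar R^TKa\|\ge2\chi\mu\tau_{\max}$ by (9). This exceeds $\|T(z-x)\|$.

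Since $\tau_{\max}/\tau_{\min}\le6\rho$, at most $3+4\chi\log(36\chi^2\rho)$ such intervals cover $(0,\infty)$. Each contains at most $r$ eigenvalues. ∎

## Appendix B. Proof of Theorem 4

We may assume that $m/d$ exceeds a large constant, since otherwise Theorem 3 suffices. We may also assume $\log\rho\le d\log(2+m/d)\le2m$, since otherwise $r_\rho=d$. We show that much longer intervals now contain at most $r$ eigenvalues of $K$.

Here $\chi=1$ and $\mu\ge8\sqrt{m/n}$. By (9), $\bar R^T/\mu$ is an isometry on the range of $K$. Define

$$\varepsilon=(d/m)^{1/8},\qquad t_j=(1+\varepsilon)^j\sqrt n\,\sigma_{\min}/6\quad(0\le j\le N),$$

where $N$ is the first index with $t_N\ge6\sqrt n\,\sigma_{\max}$. Then $N\le C\log(36\rho)/\varepsilon\le Cm^2$. By cases 2 and 3 above, on $\mathcal E$ at most $2r$ positive eigenvalues lie outside $[t_0,t_N)$.

**Concentration.** Condition on values of the $\xi_k$ in $[\sqrt n/2,2\sqrt n]$. Put $T_0=\mathrm{diag}(\sigma_k\xi_k)$ and $\Phi_j=(t_j+T_0)^{-1}D$, so that $\|\Phi_j\|_2\le2/\sqrt n$. Let $\Pi_j$ project onto the range of $(t_j+T_0)^{-1}M^T$, which has dimension at most $d$. These matrices do not depend on $\bar W$.

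Let $u=\varepsilon^2\sqrt m=(md)^{1/4}\ge\sqrt d$. With probability at least $1-Ce^{-cu^2}$, for all $i,j$:

* (a) $\|\bar W\Phi_i\Pi_j\|_2\le C\varepsilon^2\mu$;
* (b) $\|\bar W\Phi_i\Phi_j\bar W^T-\mathrm{tr}(\Phi_i\Phi_j)I\|_2\le C\varepsilon^2\mu^2$;
* (c) every $d\times d$ submatrix of $\bar W$ has spectral norm at most $5u$.

For (a), apply (G1) with $t=u$. For (b), apply (G2) with $y=4u^2$ on a $1/4$-net of the unit sphere with at most $9^d$ points. For (c), apply (G1) with $t=3u$ and use $\binom md\le e^{2u^2}$. The union over the $O(m^4)$ pairs $(i,j)$ is absorbed because $u^2\ge\sqrt m$. We work on $\mathcal E$ and these events.

**Decomposition.** Let $J=\lfloor\log(1/\varepsilon)/(4\varepsilon)\rfloor$. Suppose that a union of at most $J$ consecutive bins $[t_j,t_{j+1})$ contains more than $r$ eigenvalues. Write $t$ for its left endpoint, so that $t\le t_j\le\varepsilon^{-1/4}t$ for these bins.

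Choose a unit vector $a$ in the span of the corresponding eigenvectors with $M^Ta=0$. Decompose it orthogonally as $a=\sum_ja_j$ according to the bins. Put $\alpha_j=\|a_j\|$, so that $\sum_j\alpha_j\le\sqrt J$.

Let $\Psi_j=(T-T_0)(t_j+T)^{-1}$. Then $(t_j+T)^{-1}=(I-\Psi_j)(t_j+T_0)^{-1}$. Equation (8) gives $x_j:=\bar R^Ta_j=h_j+v_j+e_j$, where

$$h_j=(t_j+T)^{-1}M^Ta_j,\qquad v_j=\Phi_j\bar W^Ta_j,$$

$$e_j=-\Psi_jv_j-(t_j+T)^{-1}\bar R^T(K-t_j)a_j.$$

By (7), the $k$th diagonal entry of $\Psi_j$ lies between $0$ and $1-\sigma_k\xi_k/\tau_k\le\|\bar R_{*k}\|^2$. These entries are at most $1/4$ and sum to at most $d/4$. Hence $\|\Psi_jv\|^2$ is at most the sum of the $d$ largest squared entries of $v$. By (c), $\|\Psi_jv_i\|\le C\varepsilon^2\mu\alpha_i$. Therefore

$$\|v_j\|\le\mu\alpha_j/2,\qquad\|e_j\|\le C\varepsilon\mu\alpha_j,\qquad\|h_j\|\le C\mu\alpha_j.$$

We can write $h_j=(I-\Psi_j)h_j^0$, with $h_j^0$ in the range of $\Pi_j$ and $\|h_j^0\|\le2\|h_j\|$. Then (a) and the bound on $\Psi_jv_i$ give the first inequality below. The second follows from (b) and $a_i\perp a_j$:

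$$|\langle v_i,h_j\rangle|\le C\varepsilon^2\mu^2\alpha_i\alpha_j\ \ (\text{all }i,j),\qquad |\langle v_i,v_j\rangle|\le C\varepsilon^2\mu^2\alpha_i\alpha_j\ \ (i\ne j).\tag{10}$$

**Contradiction.** Write $x=\sum_jx_j$ and $x'=\sum_jt_jx_j$, and define $h,h',v,v',e,e'$ in the same way. Put $\bar t=\sum_jt_j\alpha_j^2\ge t$. The isometry gives $\langle x,x'\rangle=\mu^2\bar t$, so

$$\langle x-e,x'-e'\rangle\ge\mu^2\bar t-C\varepsilon^{-1/4}t\mu^2\big(\varepsilon\sqrt J+\varepsilon^2J\big).$$

On the other hand, $h'+Th=M^Ta=0$, so $\langle h,h'\rangle\le0$. With (10), this gives

$$\langle x-e,x'-e'\rangle=\langle h+v,h'+v'\rangle\le\mu^2\bar t/4+C\varepsilon^{-1/4}t\mu^2\varepsilon^2J.$$

Together these imply $3/4\le C\varepsilon^{1/4}\log(1/\varepsilon)$, which fails when $m/d$ is large. We conclude that

$$\mathrm{rank}(K)\le r\big(2+\lceil N/J\rceil\big)\le Cr\Big(1+\frac{\log\rho}{\log(m/d)}\Big).$$

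Since also $\mathrm{rank}(K)\le\min\{m,d\}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 5

Take $Q=X/\sqrt n$. Put $p=rL$, $\theta=\sqrt{m+d}$ and $g=\theta/\sqrt d$, so that $\gamma=C_0g$. Subscript 1 denotes the part of a matrix belonging to the first $p$ tasks, and subscript 0 the rest. The constants $C$ below do not depend on $C_0$.

**The event.** Let $W'$ be $\bar W_1$ with its first $r$ rows replaced by zero. By (G1), the following hold with probability at least $1-Ce^{-cd}$:

* the event $\mathcal E$;
* all $p$ singular values of $W'$ are at least $\sqrt d/2$;
* if $m\ge16d$, all $d$ singular values of $\bar W_0$ are at least $\sqrt m/2$.

The rest of the proof is deterministic. The matrix $F=W'(W'^TW')^{-1}$ satisfies

$$F^TU_0=0,\qquad F^T\bar W_1=I_p,\qquad\|F\|_2\le2/\sqrt d.$$

For a spectral fit $\widehat B$, define

$$\Theta=\sqrt nB^0D^{-1},\qquad\widehat\Theta=\sqrt n\widehat BD^{-1},\qquad E=\widehat\Theta-\Theta,\qquad Z=\Theta+\bar W.$$

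Then $\mathcal L(\widehat B)=\|E\|_{\rm F}^2$, $F^T\Theta=0$ and $F^TZ_1=I_p$. We may assume $\|E\|_{\rm F}\le\theta\sqrt p$, since otherwise the theorem holds. This gives $\|\bar W_1-E_1\|_{\rm F}\le4\theta\sqrt p$.

Let $H=\sqrt nDT^{-1}=\mathrm{diag}(h_k)$. We have

$$h_k^{-2}=\big(\xi_k^2+\|\bar W_{*k}-E_{*k}\|^2\big)/n.\tag{11}$$

Thus $h_k\le2$ for all $k$, and $\sum_{k\le p}h_k^{-2}\le4.5p$. In particular, at least $p/2$ diagonal entries of $H_1$ are at least $1/3$.

**Two symmetries.** For skew-symmetric $\Xi$ and $\Xi'$, the penalty is constant along the curves $e^{t\Xi}\widehat B$ and $\widehat Be^{t\Xi'}$. The loss is differentiable at $\widehat B$, so its derivative vanishes along these curves. With $N=X^TR=(\bar W-E)H$, this says that

$$N\widehat B^T\text{ and }\widehat B^TN\text{ are symmetric.}\tag{12}$$

We use no other property of the fit. For the oracle estimator, (12) and the argument below hold with $H=I$.

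Since $N=(Z-\widehat\Theta)H$, the first symmetry makes $\widehat\Theta HDZ^T$ symmetric. Separating the two groups of tasks gives

$$\widehat\Theta_1H_1D_1Z_1^T-Z_1H_1D_1\widehat\Theta_1^T=\Omega,\tag{13}$$

where $\Omega=\sigma_0(\bar W_0H_0E_0^T-E_0H_0\bar W_0^T)$ and $\|\Omega\|_{\rm F}\le12\sigma_0\theta^2\sqrt p$. Define

$$S=D_1^{-1/2}F^T\widehat\Theta_1H_1D_1^{1/2}.$$

This matrix would vanish if $\widehat B=B^0$. We show that (13) forces it to be close to $H_1$.

**Off-diagonal blocks.** Partition $S$ into $r\times r$ blocks indexed by $(k,\ell)$. Let $S^{(i)}$ retain the blocks with $\ell-k=i$. Block $(k,\ell)$ of $S$ equals $\gamma^{k-\ell}$ times that block of $F^TE_1H_1$. Hence

$$\|S^{(i)}\|_{\rm F}\le4\gamma^{-i}\|E\|_{\rm F}/\sqrt d\le4g\gamma^{-i}\sqrt p\qquad(i\ge0).\tag{14}$$

Multiply (13) by $D_1^{-1/2}F^T$ on the left and by its transpose on the right. This gives

$$S-S^T=D_1^{-1/2}F^T\Omega FD_1^{-1/2}.$$

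For $C_0\ge7$ we have $\|F^T\Omega F\|_{\rm F}\le48g^2\sigma_0\sqrt p\le\gamma^{-2L}\sqrt p$. The diagonal factors multiply block $(k,\ell)$ by $\gamma^{k+\ell}\le\gamma^{2L-|k-\ell|}$. So (14) extends to $\|S^{(i)}\|_{\rm F}\le5g\gamma^{-|i|}\sqrt p$ for all $i$. For $C_0\ge20$, summing gives

$$\sum_{i\ne0}\|S^{(i)}\|_{\rm F}\le20\sqrt p/C_0,\qquad\|S\|_{\rm F}\le5g\sqrt p.\tag{15}$$

**Diagonal blocks.** Let $J\in\mathbb R^{p\times r}$ consist of $L$ stacked copies of $I_r$. Model (6) gives $D_1^{1/2}\Theta_1^TU_0=\theta J$. Multiplying (13) by $D_1^{-1/2}F^T$ on the left and by $U_0$ on the right, we obtain

$$\theta(S-H_1)J=-SD_1^{1/2}\bar W_1^TU_0+H_1D_1^{1/2}E_1^TU_0+D_1^{-1/2}F^T\Omega U_0.$$

The three terms have Frobenius norms at most $15g\theta\sqrt p/\gamma$, $2\theta\sqrt p/\gamma$ and $24g\theta\sqrt p/\gamma^{L+2}$. Hence $\|(S-H_1)J\|_{\rm F}\le C\sqrt p/C_0$.

Right multiplication by $J$ preserves the Frobenius norm of any matrix supported on one block diagonal. With (15), this bounds $\|S^{(0)}-H_1\|_{\rm F}$ by $C\sqrt p/C_0$. For large $C_0$ we conclude that

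$$\|S-H_1\|_{\rm F}\le\sqrt p/20.\tag{16}$$

**The case $m<16d$.** Since $\|H_1\|_{\rm F}\ge\sqrt{p/18}$, (16) gives $\|S^{(0)}\|_{\rm F}\ge\sqrt p/6$. By (14) with $i=0$,

$$\|E\|_{\rm F}^2\ge dp/576\ge c(m+d)p.$$

**The case $m\ge16d$.** By (12), the matrices $\widehat\Theta D$ and $N$ have a simultaneous decomposition (Eckart and Young, 1939),

$$\widehat\Theta D=\sum_{i=1}^db_iu_iv_i^T,\qquad N=\sum_{i=1}^db_i'u_iv_i^T,$$

with real coefficients and orthonormal families $(u_i)$ and $(v_i)$. To see this, rotate the first matrix to $\mathrm{diag}(\Sigma,0)$, with $\Sigma$ positive diagonal. Then (12) makes $N$ block diagonal. Its first block commutes with $\Sigma^2$, hence with $\Sigma$, and is therefore symmetric. Diagonalize that block together with $\Sigma$, and take a singular value decomposition of the second block.

Let $P$ project onto the span of those $u_i$ with $|b_i|\ge\sigma_0|b_i'|$. For every $x$,

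$$\|(I-P)\widehat\Theta Dx\|\le\sigma_0\|Nx\|,\qquad\sigma_0\|PNx\|\le\|\widehat\Theta Dx\|.\tag{17}$$

Define $S'$ as $S$, with $P\widehat\Theta_1$ in place of $\widehat\Theta_1$. The first inequality in (17) and $\|N_1\|_{\rm F}\le8\theta\sqrt p$ give, for large $C_0$,

$$\|S-S'\|_{\rm F}\le\frac{4\gamma^{2L}\sigma_0}{\sqrt d}\|N_1\|_{\rm F}\le\frac{32g\sqrt p}{\gamma^2}\le\frac{\sqrt p}{20}.$$

Thus $\|S'-H_1\|_{\rm F}\le\sqrt p/10$. Every matrix of rank below $p/4$ is at distance at least $\sqrt p/6$ from $H_1$. Hence $\mathrm{rank}(P)\ge\mathrm{rank}(S')\ge p/4$.

For $k>p$, column $k$ of $\widehat\Theta D$ is $\sigma_0E_{*k}$. The second inequality in (17) gives

$$h_k\|P(\bar W_{*k}-E_{*k})\|\le\|E_{*k}\|.$$

If $\|E_{*k}\|\le\|\bar W_{*k}\|$, then (11) gives $h_k\ge1/3$, and so $\|P\bar W_{*k}\|\le4\|E_{*k}\|$. Otherwise this last inequality is immediate. Summing over $k>p$,

$$16\|E\|_{\rm F}^2\ge\|P\bar W_0\|_{\rm F}^2\ge\frac m4\,\mathrm{rank}(P)\ge\frac{mp}{16}.\qquad∎$$

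## Appendix D. Proof of Theorem 2

**Upper bound.** By Theorems 3 and 4, $\mathcal L(\widehat B)\le C(m+d)r_\rho$ outside an event of probability $Ce^{-c\sqrt{md}}$. Since (7) holds almost surely, we always have

$$\mathcal L(\widehat B)\le\min\{m,d\}\big(\|\bar W\|_2+2\mu\max_k\xi_k\big)^2.$$

Thus $\mathbb E\,\mathcal L(\widehat B)^2\le C(md)^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cmd\,e^{-c\sqrt{md}}\le C$ to the risk.

**Lower bound.** Set

$$L=\Big\lfloor\min\Big\{\frac{\log\rho}{2\log\gamma},\ \frac{\min\{m,d\}}{16r}\Big\}\Big\rfloor.$$

Since $\log\gamma\le C\log(2+m/d)$, we have $r_\rho\le Cr(L+1)$. If $L$ exceeds a large constant, then so does $d$. Model (6) then lies in $\mathcal P$, and Theorem 5 gives the bound with probability at least $1/2$.

Otherwise $r_\rho\le Cr$. Take $D=I$, and let $B^0$ range over the matrices supported on the first $r$ rows, or on the first $r$ columns. One of these is a Gaussian location model of dimension $r\max\{m,d\}$. Its minimax risk equals its dimension. ∎

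## Appendix E. Proof of Theorem 7

Let $S$ be the row support of $B^0$, and let $P_J$ project onto the span of the columns of $X$ indexed by $J$. With the stated probability,

$$\|P_JW\|_{\rm F}\le2\nu\sqrt{|J|}\quad(|J|\le q),\qquad 3n/4\le\|W_{*k}\|^2\le2n\quad(k\le m).$$

Indeed, by (G1) for a vector, the first bound fails for a given $J$ with probability at most $(e^{-m/2}d^{-2})^{|J|}$. The second follows from (G2). Since $n\ge48q\nu^2$, we also have $\|(I-P_J)W_{*k}\|^2\ge n/2$ for all $k$ and all $|J|\le q$.

**Sparse solutions.** Consider any tuning parameter $\lambda'\ge\lambda$. Call a solution *sparse* if its row support $\widehat S$ has at most $q-s$ elements. For such a solution $\tau_k\ge\sigma_k\sqrt{n/2}$, so (4) holds with $\lambda'$.

Let $\mathcal A=\{j:\|G_{j*}\|=1\}\supseteq\widehat S$. Take any $A$ with $\widehat S\subseteq A\subseteq\mathcal A$ and $|A|\le q-s$. Put $P=P_{A\cup S}$ and $\Delta=\widehat B-B^0$, and define

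$$p_k=PR_{*k},\qquad e_k=\frac{X\Delta_{*k}}{\tau_k},\qquad z_k=p_k+e_k=\frac{\sigma_kPW_{*k}}{\tau_k},\qquad g_k=\frac{\lambda'\|G_{Sk}\|}{\sqrt{n\phi_-}}.$$

Here $G_{Sk}$ is column $k$ restricted to $S$, so $\sum_kg_k^2\le\lambda'^2s/(n\phi_-)$.

For $j\notin S$, the product $G_{jk}\Delta_{jk}$ is either zero or $\widehat B_{jk}^2/\|\widehat B_{j*}\|$. It is therefore nonnegative *for each task separately*. With Assumption 2, this gives

$$\langle p_k,e_k\rangle=\frac{\lambda'}{\tau_k}\langle G_{*k},\Delta_{*k}\rangle\ge-g_k\|e_k\|.$$

Expanding $\|z_k\|^2$ and $\langle z_k,e_k\rangle$, we obtain

$$\|p_k\|^2\le\|z_k\|^2+g_k^2,\qquad\|e_k\|\le\|z_k\|+g_k.\tag{18}$$

The first inequality yields

$$\lambda'^2|A|=\|X_A^TR\|_{\rm F}^2\le n\phi_+\sum_k\|p_k\|^2\le8\phi_+\nu^2(|A|+s)+\lambda'^2s\phi.$$

Since $8\phi_+\nu^2\le\lambda'^2/4$, we get $|A|\le5s\phi/3<q-s$. If $|\mathcal A|\ge q-s$, we could have chosen $|A|=q-s$, which is a contradiction. So we may take $A=\mathcal A$, and $|\mathcal A|\le5s\phi/3$.

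**Every solution is sparse.** Suppose that $\lambda'$ admits a sparse solution, with associated $R$, $G$ and $\mathcal A$. For every $B$,

$$\|Y-XB\|_{2,1}+\lambda'\|B\|_{1,2}\ge\langle R,Y-XB\rangle+\lambda'\langle G,B\rangle=\langle R,Y\rangle.$$

Equality holds at the sparse solution, and hence at every solution. So every solution is supported in $\mathcal A$, is sparse, and has the same normalized residual $R$.

Let $\Lambda$ be the set of $\lambda'\in[\lambda,\infty)$ that admit a sparse solution. It contains all large $\lambda'$, for which zero is a solution. Solutions are bounded uniformly over $\lambda'\ge\lambda$, and limits of solutions are solutions. Hence $\Lambda$ is closed.

To see that $\Lambda$ is open, let $\lambda_i\to\lambda'\in\Lambda$ and take solutions $B_i$. Every convergent subsequence tends to a solution at $\lambda'$, so its normalized residuals tend to $R$. For $j\notin\mathcal A$, the strict inequality $\|X_{*j}^TR\|<\lambda'$ then forces row $j$ of $B_i$ to vanish for large $i$. Thus $B_i$ is eventually sparse. By connectedness, $\Lambda=[\lambda,\infty)$.

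**The loss.** Take $\lambda'=\lambda$ and $A=\widehat S$. By (18), $\|p_k\|^2\le20q\nu^2/n\le3/4$. The identity

$$1=\|p_k\|^2+\sigma_k^2\|(I-P)W_{*k}\|^2/\tau_k^2$$

then gives $\tau_k\le3\sqrt n\,\sigma_k$. Multiply the second inequality in (18) by $\tau_k/\sigma_k$ and take the Euclidean norm over $k$:

$$\mathcal L(\widehat B)^{1/2}\le\|PW\|_{\rm F}+3\lambda\sqrt{s/\phi_-}\le22\nu\sqrt{s\phi}.$$

The bound on the coefficients follows from Assumption 2. ∎

## Appendix F. Proof of Proposition 8

Give the first $\lfloor m/2\rfloor$ tasks noise level 1 and the others noise level $\rho$. Let $\sqrt nB^0=\theta V$, with $\theta$ large and $V$ chosen as follows.

* For the nuclear norm, let $V_{jj}=1$ for $j\le r$. Put $\ell=r$ and $N=\max\{m,d\}$.
* For the $L_{1,2}$ norm, let $V_{j1}=1$ for $j\le s$. Put $\ell=s$ and $N=m$.

All other entries of $V$ are zero, so $\mathcal R(V)=\|V\|_{\rm F}^2=\ell$. For either Frobenius loss, the optimality condition gives

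$$E:=\sqrt n(\widehat B-B^0)D^{-1}=\bar W-tGD^{-1}$$

for some $t\ge0$ and $G\in\partial\mathcal R(\widehat B)$, where $\bar W=X^TW/\sqrt n$. For both penalties, $\|G\|_{\rm F}^2\le md/N$.

With probability at least $1-Ce^{-cm}$, the last $\lceil m/2\rceil$ columns of $\bar W$ have Frobenius norm at least $\sqrt{md}/2$, and $|\langle\bar W,V\rangle|\le\ell\sqrt m/16$. If $t\le\rho\sqrt N/4$, these columns alone give $\|E\|_{\rm F}\ge\sqrt{md}/4$.

Suppose instead that $t>\rho\sqrt N/4$. We may assume $\|E\|_{\rm F}^2\le md$, so that $\|\sqrt n\widehat B-\theta V\|_{\rm F}\le\rho\sqrt{md}$. The matrix $G$ has dual norm at most one, and $\langle G,\widehat B\rangle=\mathcal R(\widehat B)$. Hence

$$\langle G,V\rangle\ge\ell-2\mathcal R(\sqrt n\widehat B-\theta V)/\theta\ge\ell/2,$$

once $\theta$ is large enough in terms of $m$, $d$ and $\rho$. It follows that

$$\sqrt\ell\,\|E\|_{\rm F}\ge-\langle E,V\rangle\ge t\ell/2-\ell\sqrt m/16\ge t\ell/4.$$

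Therefore $\mathcal L(\widehat B)\ge\rho^2\ell N/256$. ∎
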